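\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{\bf Monotonicity versus Extrapolation in the Estimation of Extreme Quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent
\textbf{Abstract:}
The Weissman--Hill and Log Probability Weighted Moment estimators of an extreme quantile give negative weight to some observations, so that larger losses can produce a smaller estimate. We show that extrapolation is impossible without this defect, and we find how much accuracy each amount of negative weight buys. Call an estimator $\nu$-monotone if multiplying the observations by factors in $[1,z]$ never divides it by more than $z^\nu$. For the Pareto model we obtain the exact minimax $\nu$-monotone estimator, for every sample size $n$, exceedance probability $p$ and $\nu\ge0$. For Pareto-type tails, consistent $\nu$-monotone estimation is possible if and only if $p\ge n^{-1-\nu-o(1)}$. Inside the sample, monotone estimators can at best multiply the maximal risk of the empirical quantile by $2/e$ in the Pareto model, and gain nothing in the Generalized Pareto model. Under a second-order bound we find the optimal rate, and the optimal constant for maximal variance plus maximal squared bias. The lower bounds hold for arbitrary estimators, with no linearity or equivariance assumed.
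}

\section{Introduction}
Let $X_1,\ldots,X_n$ be independent positive random variables (r.v.'s) with distribution function (d.f.) $F$, and let $X_{1:n}\le\dots\le X_{n:n}$ be their order statistics (o.s.). Put $U(t):=F^{\leftarrow}(1-1/t)$. The right tail is of Pareto type when
\begin{equation}\label{tail}
1-F(x)\sim (x/C)^{-1/\gamma},\quad x\to\infty,\qquad\text{equivalently}\qquad U(t)\sim Ct^\gamma,\quad t\to\infty,
\end{equation}
for some scale $C>0$ and extreme value index $\gamma>0$. The strict Pareto model has $U(t)=Ct^\gamma$ for all $t>1$. The parameter of interest is the quantile $q_p:=U(1/p)$, for a small $p$. We write $\ell:=\ln(1/p)$ and, for a level $k<n$, $c_n:=k/(np)$.

The Weissman--Hill estimator (Hill, 1975; Weissman, 1978) satisfies
\begin{equation}\label{WH}
\ln\hat W^{H}_{k,n}(p)=\frac{\ln c_n}{k}\sum_{i=1}^k\ln X_{n-i+1:n}-(\ln c_n-1)\ln X_{n-k:n}.
\end{equation}
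Caeiro and Prata Gomes (2014) proposed the Pareto log probability weighted moment (PLPWM) estimator, given by
\begin{equation}\label{PL}
\ln\hat Q^{PLPWM}_{k,n}(p)=\frac1k\sum_{i=1}^k\big\{1+(\ln c_n-1)g_{i,k}\big\}\ln X_{n-i+1:n},\quad g_{i,k}:=2-4\frac{i-1}{k-1}.
\end{equation}
They compared the two methods at optimal levels, and pointed out that the $g_{i,k}$ are antisymmetric. Antisymmetry has a disturbing consequence. When $c_n$ is large, nearly half of the $k$ largest observations enter \eqref{PL} with a negative weight. If the data are insurance claims and one of those claims is revised slightly upwards, the estimated quantile goes down. In \eqref{WH} the same effect is concentrated at the threshold.

The true quantile does not behave in this way. Monotonicity is a basic axiom for risk measures (Artzner \emph{et al.}, 1999) and for their sample versions (Kou \emph{et al.}, 2013), and the influence of low observations on a fitted upper tail has long been criticised in hydrology (Kleme\v{s}, 2000). It is therefore natural to ask whether a better estimator could be free of this defect and, if not, how small the defect can be made. We measure it as follows. Inequalities between vectors are coordinatewise, and $\|\cdot\|$ is the maximum norm.

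\begin{definition}
Let $\nu\ge0$. A Borel function $T:\R^n\to\R$ is $\nu$-monotone if
\begin{equation}\label{mono}
T(y')\ge T(y)-\nu\|y'-y\|\qquad\text{whenever}\quad y\le y'.
\end{equation}
An estimator $\hat Q=\exp T(\ln X_1,\ldots,\ln X_n)$ is $\nu$-monotone if $T$ is. The class of all such estimators is denoted by $\mathcal M_\nu$.
\end{definition}

Thus $\mathcal M_0$ consists of all positive estimators that are nondecreasing in each observation. For a linear combination of log o.s., the smallest valid $\nu$ is the total negative weight. This is $\ln c_n-1$ for \eqref{WH}, if $c_n\ge e$, and it is asymptotic to $\frac12\ln c_n$ for \eqref{PL}, as $k,c_n\to\infty$.

Minimax theory for heavy tails was developed by Hall and Welsh (1984), Drees (2001), Novak (2014) and Carpentier and Kim (2015), among others; see Zhou (2026) for recent work on confidence sets. Comparisons of particular estimators at optimal levels run from de Haan and Peng (1998) to Henriques-Rodrigues \emph{et al.} (2026). In the strict Pareto model, $\ln q_p$ is a quantile of a two-parameter exponential law, whose unrestricted estimation is treated by Rukhin and Strawderman (1982). It is elementary that a monotone and scale equivariant estimator is bounded by a multiple of $X_{n:n}$. Beyond that, we know of no earlier result on the accuracy attainable for extreme quantiles under \eqref{mono}, even for $\nu=0$.

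In Section 2 we introduce a class of estimators with prescribed negative weight and collect the tools for the lower bounds. Section 3 gives the exact minimax estimator in $\mathcal M_\nu$ for every $n$ and $p$. Section 4 determines the range of consistent extrapolation, treats the Generalized Pareto model, and compares all members of $\mathcal M_\nu$ under a second-order bound. Section 5 gives a numerical illustration.

\section{Log-Moment Estimators with Prescribed Negative Weight}
For real $\kappa\in(0,n]$, let
\[
M_\kappa:=\frac1\kappa\int_0^\kappa\ln X_{n-\lceil x\rceil+1:n}\,dx .
\]
For integer $\kappa$ this is the log probability weighted moment of order zero of the $\kappa$ largest observations, and for $\kappa\le1$ it is $\ln X_{n:n}$. For $k<n$ and $0\le\nu\le\ln c_n-1$, we define
\begin{equation}\label{new}
\hat Q^{\nu}_{k,n}(p):=\frac{\exp\{(1+\nu)M_\kappa\}}{X_{n-k:n}^{\nu}},\qquad
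\kappa=\kappa(k):=e\,k\,c_n^{-1/(1+\nu)}\le k .
\end{equation}
This estimator belongs to $\mathcal M_\nu$. For $\nu=\ln c_n-1$ it is the Weissman--Hill estimator. For $\nu=0$ it is the geometric mean of the top $e\,np$ observations.

Let $E_1,\ldots,E_n$ be independent standard exponential r.v.'s and $W_i:=\sum_{j=i}^nE_j/j$. By R\'enyi (1953), we may take $X_{n-i+1:n}=U(e^{W_i})$, $1\le i\le n$. Since $e^{-W_i}$ is the $i$-th smallest of $n$ uniform r.v.'s, the moments of the Beta law give, for fixed $r>0$,
\begin{equation}\label{beta}
\Ex\big\{(ne^{-W_i}/j)^r-1\big\}^2=O(1/j),\qquad i\in\{j,j+1\},\ i\le n,
\end{equation}
uniformly in $j$ and $n$. Write
\begin{equation}\label{hdef}
\ln U(e^s)=\ln C+\gamma\{s+h(s)\},\qquad s>0,
\end{equation}
so that \eqref{tail} means $h(s)\to0$ as $s\to\infty$. If $\ln\hat Q=\sum_iw_i\ln X_{n-i+1:n}$ with $\sum_iw_i=1$, then
\begin{equation}\label{error}
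\frac1\gamma\ln\frac{\hat Q}{q_p}=\sum_{j=1}^na_jE_j-\ell+\sum_{i=1}^nw_ih(W_i)-h(\ell),\qquad a_j:=\frac1j\sum_{i\le j}w_i .
\end{equation}
For \eqref{new} we have $a_j=(1+\nu)\min(1/\kappa,1/j)$ if $j\le k$, and $a_j=1/j$ if $j>k$. The definition of $\kappa$ is equivalent to
\begin{equation}\label{calib}
\ell=\ln(n/k)+(1+\nu)\{1+\ln(k/\kappa)\}.
\end{equation}
Comparing sums with integrals, we obtain for $1\le\kappa\le k$, with absolute constants,
\begin{equation}\label{sums}
\sum_ja_j=\ell+O\Big(\frac{1+\nu}{\kappa}\Big),\qquad
\sum_ja_j^2=(1+\nu)^2\Big\{\frac2\kappa+O\Big(\frac1{\kappa^2}+\frac1k\Big)\Big\}.
\end{equation}

To prove lower bounds we need to attach weights to an arbitrary member of $\mathcal M_\nu$. Let $\one:=(1,\ldots,1)$, and call $T$ \emph{equivariant} if $T(y+\mu\one)=T(y)+\mu$ for all $y$ and $\mu$. The next lemma shows that Hunt--Stein averaging (see Kiefer, 1957) can be carried out within the constraint \eqref{mono}.

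\begin{lemma}\label{reduce}
Let $T$ be $\nu$-monotone, with $\sup_\mu\Ex\{T(Y+\mu\one)-\mu\}^2<\infty$ for some random vector $Y$. Then there is a symmetric, equivariant, $\nu$-monotone function $\bar T$, with Lipschitz constant at most $1+2\nu$, such that
\[
\Ex\{\bar T(Y)-\theta\}^2\le\sup_\mu\Ex\{T(Y+\mu\one)-\mu-\theta\}^2
\]
for every exchangeable $Y$ and every real $\theta$. If $\Ex\|Y\|^2<\infty$, the corresponding inequalities also hold for the variance and for the absolute bias.
\end{lemma}

\begin{proof}
By Chebyshev's inequality there is a $K$ such that, for every $\mu$, some point $z_\mu$ satisfies $\|z_\mu-\mu\one\|\le K$ and $|T(z_\mu)-\mu|\le K$. Given $y$ and $t$, put $\mu_\pm:=t\pm(\|y\|+K)$. Then $z_{\mu_-}\le y+t\one\le z_{\mu_+}$, and both outer points are within $2(\|y\|+K)$ of $y+t\one$. By \eqref{mono},
\[
|T(y+t\one)-t|\le c(1+\|y\|),
\]
with $c$ independent of $y$ and $t$. For $L\ge1$, average over $t$ and over all permutations $\pi$ of the coordinates:
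\[
T_L(y):=\frac1{2L\,n!}\sum_\pi\int_{-L}^L\{T(\pi y+t\one)-t\}\,dt .
\]
The function $T_L$ is symmetric and $\nu$-monotone, $|T_L(y)|\le c(1+\|y\|)$, and
\[
|T_L(y+\mu\one)-\mu-T_L(y)|\le c(1+\|y\|)|\mu|/L .
\]
If $d=\|y'-y\|$, then $y'\le y+d\one$, and so
\[
T_L(y')\le T_L(y+d\one)+2\nu d\le T_L(y)+\{1+2\nu+c(1+\|y\|)/L\}\,d .
\]
By the Arzel\`a--Ascoli theorem, $T_L$ converges locally uniformly along some sequence $L\to\infty$. The limit $\bar T$ is symmetric, equivariant, $\nu$-monotone and $(1+2\nu)$-Lipschitz. The three inequalities hold for $T_L$ by convexity. The first passes to the limit by Fatou's lemma, and the other two by dominated convergence.
\end{proof}

Let $T$ have the properties of $\bar T$. By Rademacher's theorem it is differentiable almost everywhere. In every model used for the lower bounds, the decreasingly ordered sample has a density. The partial derivatives $w_1,\ldots,w_n$ of $T$ at that vector therefore exist almost surely and, by Fubini's theorem, the chain rule may be used under the integrals below. These random weights satisfy $\sum_iw_i=1$, by equivariance, and $\sum_{w_i<0}w_i\ge-\nu$, by \eqref{mono}. With $S_j:=w_1+\dots+w_j$, it follows that
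\begin{equation}\label{weights}
\sum_i|w_i|\le1+2\nu,\qquad -\nu\le S_j\le1+\nu,\qquad S_n=1 .
\end{equation}
Finally, let $Z$ be a square integrable, locally Lipschitz function of $E_1,\ldots,E_n$, whose partial derivatives are bounded or nonnegative. Integration by parts and Bessel's inequality give
\begin{equation}\label{cov}
\Cov(Z,E_j)=\Ex\Big(E_j\frac{\partial Z}{\partial E_j}\Big),\qquad \Var Z\ge\sum_{j=1}^n\Cov^2(Z,E_j).
\end{equation}

\begin{remark}
An equivariant $T$ is $\nu$-monotone if and only if it is $(1+2\nu)$-Lipschitz. One direction was shown above. For the other, if $y\le y'$ and $d=\|y'-y\|$, compare $y'$ with $y+(d/2)\one$. The case $\nu=0$ is due to Crandall and Tartar (1980). For scale equivariant estimators, our results thus also describe the best accuracy available when relative errors in the data may be amplified by at most the factor $1+2\nu$.
\end{remark}

\section{Finite Sample Results}
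We use the risk
\[
R(\hat Q,F):=\gamma^{-2}\,\Ex\{\ln(\hat Q/q_p)\}^2,
\]
and denote by $\mathcal P$ the family of strict Pareto d.f.'s, with $C>0$ and $\gamma>0$.

\begin{theorem}\label{exact}
Let $n\ge2$, $\nu\ge0$ and $0<p<e^{-1/n}$. Let $\lambda>0$ be the unique solution of
\begin{equation}\label{lambda}
\lambda+\sum_{j=1}^{n-1}\min\Big(\lambda,\frac{1+\nu}{j}\Big)=\ell-\frac1n .
\end{equation}
Then
\begin{equation}\label{Rstar}
\inf_{\hat Q\in\mathcal M_\nu}\ \sup_{F\in\mathcal P}R(\hat Q,F)=R^*_\nu(n,p):=\lambda^2+\frac1{n^2}+\sum_{j=1}^{n-1}\min\Big(\lambda,\frac{1+\nu}{j}\Big)^2 .
\end{equation}
The infimum is attained, with constant risk, by
\begin{equation}\label{Qstar}
\ln\hat Q^*:=\ln X_{1:n}+\sum_{j=1}^{n-1}\min(\lambda j,1+\nu)\ln\frac{X_{n-j+1:n}}{X_{n-j:n}} .
\end{equation}
If $\kappa^*:=(1+\nu)/\lambda\le n-1$, then $\hat Q^*=\exp\{(1+\nu)M_{\kappa^*}\}/X_{1:n}^\nu$.
\end{theorem}

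\begin{proof}
Consider the convex function and the convex set
\[
\Phi_\ell(a):=\sum_{j=1}^na_j^2+\Big(\ell-\sum_{j=1}^na_j\Big)^2,\qquad
\mathcal A:=\Big\{a:\ a_j\le\frac{1+\nu}j\ \ (j<n),\ \ a_n=\frac1n\Big\}.
\]
Let $a^*\in\mathcal A$ have $a^*_j=\min(\lambda,(1+\nu)/j)$ for $j<n$. By \eqref{lambda}, $\ell-\sum_ja_j^*=\lambda$. At $a^*$ we thus have $\partial\Phi_\ell/\partial a_j=2(a_j^*-\lambda)\le0$ for $j<n$, with equality unless $a_j^*$ is at its upper bound. Hence $a^*$ minimises $\Phi_\ell$ on $\mathcal A$, and the minimum is $R^*_\nu(n,p)$.

The partial sums of the weights in \eqref{Qstar} are $ja_j^*$. They are positive and nondecreasing for $j<n$, never exceed $1+\nu$, and equal $1$ at $j=n$. Only $X_{1:n}$ can have a negative weight, and that weight is at least $-\nu$. So $\hat Q^*\in\mathcal M_\nu$, and by \eqref{error} its risk is $\Phi_\ell(a^*)$.

Now take any member of $\mathcal M_\nu$ with maximal risk $R<\infty$. By Lemma \ref{reduce} we may suppose that $T$ is symmetric and equivariant, with risk at most $R$. Take $C=1$ and put
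\[
Z_\gamma:=T(\gamma W_1,\ldots,\gamma W_n)/\gamma,\qquad b(\gamma):=\Ex Z_\gamma-\ell,\qquad a_j(\gamma):=\Cov(Z_\gamma,E_j).
\]
Since $\partial Z_\gamma/\partial E_j=S_j/j$, \eqref{cov} gives $a_j(\gamma)=\Ex(E_jS_j)/j$. By \eqref{weights} and \eqref{cov},
\begin{equation}\label{bessel}
a(\gamma)\in\mathcal A,\qquad R\ge\sum_ja_j^2(\gamma)+b^2(\gamma).
\end{equation}
The function $\gamma\{\ell+b(\gamma)\}=\Ex\, T(\gamma W_1,\ldots,\gamma W_n)$ is Lipschitz. Differentiating it, we get for almost every $\gamma$
\[
\ell+b(\gamma)+\gamma b'(\gamma)=\Ex\sum_iw_iW_i=\sum_j\frac{\Ex(E_jS_j)}{j}=\sum_ja_j(\gamma).
\]
Let a bar denote the average over $[\gamma_1,\gamma_2]$ with $\ln\gamma$ uniformly distributed. Then $\bar a\in\mathcal A$ and $\bar b=\sum_j\bar a_j-\ell'$, where
\[
\ell':=\ell+\frac{b(\gamma_2)-b(\gamma_1)}{\ln(\gamma_2/\gamma_1)} .
\]
From \eqref{bessel} and Jensen's inequality,
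\begin{equation}\label{local}
R\ge\Phi_{\ell'}(\bar a),\qquad |\ell'-\ell|\le\frac{2\sqrt R}{\ln(\gamma_2/\gamma_1)} .
\end{equation}
Since $|\Phi_{\ell'}^{1/2}-\Phi_\ell^{1/2}|\le|\ell'-\ell|$, letting $\gamma_2/\gamma_1\to\infty$ yields $R\ge\min_{\mathcal A}\Phi_\ell$.
\end{proof}

The size of \eqref{Rstar} is governed by
\begin{equation}\label{N}
N:=n\,p^{1/(1+\nu)},
\end{equation}
which acts as an effective sample size. Let $H_m:=\sum_{j\le m}1/j$.

\begin{corollary}\label{cor}
{\rm(a)} If $\ell\ge1+H_n$, the sample maximum is minimax over $\mathcal P$ among all monotone estimators of $q_p$, and $R_0^*(n,p)=(\ell-H_n)^2+\sum_{j\le n}j^{-2}$.

{\rm(b)} Let $\nu$ be fixed, $n\to\infty$ and $p\to0$. Then $R_\nu^*(n,p)\to0$ if and only if $N\to\infty$, and in that case
\[
\kappa^*\sim eN,\qquad R_\nu^*(n,p)\sim\frac{2(1+\nu)^2}{eN}.
\]
\end{corollary}

\begin{proof}
In (a), the solution of \eqref{lambda} with $\nu=0$ is $\lambda=\ell-H_n\ge1$, and \eqref{Qstar} telescopes. For (b), put $\lambda=(1+\nu)/\kappa$ and divide \eqref{lambda} by $1+\nu$. The right side becomes $\ln(n/N)+o(1)$. The left side is decreasing in $\kappa$, and equals $1+\ln(n/\kappa)+O(1/\kappa)$ for $1\le\kappa\le n-1$. Along a subsequence with $N$ bounded, $\kappa^*$ is therefore bounded and $R^*_\nu\ge\lambda^2$ stays away from zero. If $N\to\infty$, then $\kappa^*\sim eN=o(n)$, and \eqref{Rstar} is asymptotic to $2(1+\nu)^2/\kappa^*$.
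\end{proof}

\begin{remark}
For $\nu\ge\ell-1$ the constraint is idle. Then $\hat Q^*$ is the classical best affine equivariant estimator on the log scale (see Rukhin and Strawderman, 1982), with risk about $\ell^2/n$. At the other end, the best monotone risk is asymptotic to $(2/e)/(np)$ when $p\to0$ and $np\to\infty$, against $1/(np)$ for the empirical quantile. Exact knowledge of the Pareto form is thus worth only a factor $2/e\approx0.736$ to a monotone estimator. The number $e$ in $\kappa^*\sim e\,np$ is the ratio of levels at which Expected Shortfall and Value-at-Risk agree for an exponential law (Li and Wang, 2023).
\end{remark}

\begin{remark}
The asymptotic minimax risk in Corollary \ref{cor}(b) is unchanged if $\gamma$ is known to lie in a given nondegenerate interval, however short. Indeed, $R\to0$ forces $\ell'-\ell\to0$ in \eqref{local}.
\end{remark}

\section{Asymptotic Results}
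\subsection{Range of Consistent Extrapolation}
A minimax bound leaves open the possibility of consistency at each fixed d.f. The next theorem settles that question, with no second-order condition.

\begin{theorem}\label{range}
Let $\nu\ge0$ and $p=p_n\to0$. There are estimators $\hat Q_n\in\mathcal M_\nu$ with $\hat Q_n/q_p\overset{p}{\to}1$ for every $F$ satisfying \eqref{tail} if and only if
\begin{equation}\label{cond}
\limsup_{n\to\infty}\frac{\ln(1/p_n)}{\ln n}\le1+\nu .
\end{equation}
The condition is necessary even if consistency is required only for the strict Pareto d.f.'s with $C\in\{1,e\}$ and $\gamma$ in a nondegenerate interval $[\gamma_1,\gamma_2]$.
\end{theorem}

\begin{proof}
Suppose that \eqref{cond} fails. For some $\varepsilon>0$ we have $\ell\ge(1+\varepsilon)(1+\nu+2\varepsilon)\ln n$ along a subsequence, to which we restrict ourselves. Let $\xi$ be a vector of $n$ independent standard exponential r.v.'s. If the estimators are consistent, then
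\[
f_n(\mu,\gamma):=P\{|T_n(\mu\one+\gamma\xi)-\mu-\gamma\ell|>\varepsilon/2\}\to0
\]
for $\mu\in\{0,1\}$ and $\gamma\in[\gamma_1,\gamma_2]$. By dominated convergence, $\int_{\gamma_1}^{\gamma_2}f_n(\mu,\gamma)\,d\gamma\to0$. Draw $\gamma$ uniformly from the upper half of the interval, independently of $\xi$, and put
\[
\delta:=\frac1{(1+\varepsilon)\ln n},\qquad Y:=\gamma\xi,\qquad Y':=\one+(\gamma-\delta)\xi .
\]
With probability tending to one, $\delta\|\xi\|\le1$ and both estimation errors are at most $\varepsilon/2$. On that event $Y\le Y'\le Y+\one$, whereas
\[
T_n(Y')-T_n(Y)\le1-\delta\ell+\varepsilon\le-\nu-\varepsilon .
\]
This contradicts \eqref{mono}.

Conversely, assume \eqref{cond}. Let $k_1:=\lceil\ln n\rceil$, $k_2:=\lceil n\max(p,1/\ln n)\rceil$ and $s_i:=\ln(n/k_i)$. Both levels are intermediate, so \eqref{tail} gives $\ln X_{n-k_i:n}=\ln C+\gamma s_i+o_p(1)$. Also $s_1\sim\ln n$, $s_2=o(\ln n)$ and $s_2\le\ell$. Hence $\omega:=(\ell-s_2)/(s_1-s_2)$ is eventually nonnegative, and $\limsup\omega\le1+\nu$. Put
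\[
w_2:=\max(1-\omega,-\nu),\qquad w_1:=(\ell-w_2s_2)/s_1\ge0 .
\]
Then $w_2-(1-\omega)\to0$ and $w_1-\omega=(1-\omega-w_2)s_2/s_1\to0$. The weights are bounded, their sum tends to $1$, and $w_1s_1+w_2s_2=\ell$. Therefore $X_{n-k_1:n}^{w_1}X_{n-k_2:n}^{w_2}$ belongs to $\mathcal M_\nu$, and its logarithm is $\ln C+\gamma\ell+o_p(1)=\ln q_p+o_p(1)$.
\end{proof}

\begin{remark}
To reach $p=n^{-\tau}$, $\tau>1$, a negative weight $\tau-1$ is thus necessary and sufficient. In the first part of the proof, $Y$ and $Y'$ are logarithms of ordinary Pareto samples. The failure of monotonicity of a consistent estimator therefore occurs on typical data, and cannot be confined to exceptional configurations.
\end{remark}

\subsection{Monotone Estimators in the Generalized Pareto Model}
In the model underlying the peaks-over-threshold method, even the gain $2/e$ disappears. In this subsection only, $\gamma$ and the observations may have either sign. Let $G_\gamma(s):=\int_0^se^{\gamma v}dv$. Every Generalized Pareto r.v. with shape $\gamma$ and arbitrary location and scale can be written as
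\[
X=q+\sigma\,G_\gamma(\xi-\ell),\qquad q\in\R,\ \sigma>0,
\]
with $\xi$ standard exponential. Here $q=q_p$, and $\sigma$ is the scale of the excesses over $q_p$.

\begin{theorem}\label{GP}
Let $I\subset\R$ be a nondegenerate compact interval, $p\to0$ and $np\to\infty$. With the infimum taken over all coordinatewise nondecreasing Borel functions $T$,
\[
\inf_T\ \sup_{q\in\R,\ \sigma>0,\ \gamma\in I}\ \sigma^{-2}\,\Ex\{T(X_1,\ldots,X_n)-q\}^2\sim\frac1{np}.
\]
The empirical quantile $X_{n-m+1:n}$, $m:=\lceil np\rceil$, attains this value asymptotically.
\end{theorem}

\begin{proof}
Put $\zeta_i:=W_i-\ell$ and $c:=\max_{\gamma\in I}|\gamma|$. The r.v. $\zeta_m$ has mean $O(1/m)$ and variance asymptotic to $1/m$. Moreover, $\Ex\zeta_m^8=O(m^{-4})$ and $\Ex e^{4c|\zeta_m|}=O(1)$. As $|G_\gamma(s)-s|\le cs^2e^{c|s|}$, we get $\Ex\, G_\gamma^2(\zeta_m)\sim1/m$, uniformly on $I$. This is the upper bound.

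For the lower bound, it is enough to consider a subsequence along which the maximal risk $R$ tends to zero. By Lemma \ref{reduce}, applied with $\nu=0$ to the untransformed data, we may take $T$ symmetric and equivariant. Its weights are nonnegative and sum to one. Let $q=0$, $\sigma=1$ and $Z_\gamma:=T(G_\gamma(\zeta_1),\ldots,G_\gamma(\zeta_n))$. Then
\[
\frac{\partial Z_\gamma}{\partial\gamma}=\sum_iw_i\psi_\gamma(\zeta_i),\qquad \psi_\gamma(s):=\int_0^sve^{\gamma v}dv .
\]
Fix $\varepsilon>0$. The function $\psi_\gamma$ is nonnegative, and at least some $c_\varepsilon>0$ for $|s|\ge\varepsilon$ and $\gamma\in I$. As in the theorem of Korovkin (1960) on positive operators, this forces the weights to concentrate. Indeed, $|\Ex Z_\gamma|\le\sqrt R$ at both ends of $I$, so
\[
\int_I\Ex\sum_{i:\,|\zeta_i|\ge\varepsilon}w_i\ d\gamma\le2\sqrt R/c_\varepsilon\to0 .
\]
Choose $\gamma=\gamma_n\in I$ at which the integrand tends to zero, and let $m':=\lceil e^{2\varepsilon}m\rceil$. Since $\zeta_{m'}\overset p\to-2\varepsilon$, all indices with $|\zeta_i|<\varepsilon$ are smaller than $m'$, with probability tending to one. Hence
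\[
J:=\sum_{i\le m'}w_ie^{\gamma\zeta_i}\ge e^{-c\varepsilon}-o_p(1).
\]
Let $v:=\Var W_{m'}=\sum_{j=m'}^nj^{-2}\sim e^{-2\varepsilon}/m$. We have $v^{-1}\sum_{j=m'}^nE_j/j^2\overset p\to1$. By \eqref{cov}, the nonnegativity of the weights and Fatou's lemma,
\begin{align*}
\Cov(Z_\gamma,W_{m'})&=\sum_{j=m'}^n\frac1{j^2}\,\Ex\Big(E_j\sum_{i\le j}w_ie^{\gamma\zeta_i}\Big)\\
&\ge\Ex\Big(J\sum_{j=m'}^n\frac{E_j}{j^2}\Big)\ge\{e^{-c\varepsilon}-o(1)\}\,v .
\end{align*}
The Cauchy--Schwarz inequality gives $R\ge\{e^{-2c\varepsilon}-o(1)\}v$. So $\liminf mR\ge e^{-2(c+1)\varepsilon}$, and we let $\varepsilon\to0$.
\end{proof}

\subsection{Asymptotic Comparison at Optimal Levels}
We return to heavy tails and allow for departures from the Pareto model. Fix $\rho<0$, $\beta>0$ and a nondegenerate interval $I\subset(0,\infty)$, and write $r:=-\rho$. Let $\mathcal H$ be the class of d.f.'s of the form \eqref{hdef}, with $C>0$, $\gamma\in I$ and $h$ absolutely continuous, such that
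\[
h(\infty)=0,\qquad |h'(s)|\le\beta e^{-rs}.
\]
In terms of $A(t):=tU'(t)/U(t)-\gamma$, this is the second-order bound $|A(t)|\le\gamma\beta t^\rho$. It implies $|h(s)|\le(\beta/r)e^{-rs}$. For any estimator, let
\[
V(\hat Q):=\sup_{\mathcal H}\gamma^{-2}\Var(\ln\hat Q),\qquad
B(\hat Q):=\sup_{\mathcal H}\gamma^{-1}\big|\Ex\ln(\hat Q/q_p)\big| .
\]
Both are taken to be infinite if a second moment fails to exist. As in Low (1995), the two components of the mean squared error are maximised separately. Clearly,
\begin{equation}\label{two}
\tfrac12(V+B^2)\le\sup_{F\in\mathcal H}R(\hat Q,F)\le V+B^2 .
\end{equation}

We now let $\nu=\nu_n$ depend on $n$, and assume
\begin{equation}\label{regime}
\frac{\ell}{\ln n}\to\tau\in[1,\infty),\qquad \liminf_{n\to\infty}\nu_n>\tau-1,\qquad \nu_n=o(\ln n).
\end{equation}
With $N$ as in \eqref{N} and $\alpha:=\nu/(1+\nu)$, we have $\kappa(k)=eN(k/n)^\alpha$. Define
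\begin{equation}\label{levels}
k_0:=n\Big(\frac{r}{\alpha\beta^2eN}\Big)^{\frac1{2r+\alpha}},\qquad
\kappa_0:=\kappa(k_0)=(eN)^{\frac{2r}{2r+\alpha}}\Big(\frac r{\alpha\beta^2}\Big)^{\frac\alpha{2r+\alpha}} .
\end{equation}

\begin{theorem}\label{frontier}
Under \eqref{regime},
\begin{equation}\label{front}
\inf_{\hat Q\in\mathcal M_\nu}\{V(\hat Q)+B^2(\hat Q)\}\sim\Psi_n:=\frac{(1+\nu)^2}{\kappa_0}\Big(2+\frac\alpha r\Big),
\end{equation}
and $\hat Q^\nu_{k,n}(p)$, with $k=\lceil k_0\rceil$, attains this value asymptotically. Consequently, the minimax risk of $\mathcal M_\nu$ over $\mathcal H$ lies between $\{\frac12-o(1)\}\Psi_n$ and $\{1+o(1)\}\Psi_n$. For $p=n^{-\tau}$ and fixed $\nu>\tau-1$, its exact order is $n^{-2\vartheta}$, where
\begin{equation}\label{exponent}
\vartheta:=\frac{-\rho\,(1+\nu-\tau)}{\nu-2\rho(1+\nu)} .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Orders of magnitude.} By \eqref{regime}, $\alpha$ is bounded away from zero and $N$ exceeds a positive power of $n$. Put $\eta:=\beta(k_0/n)^r$. From \eqref{levels},
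\begin{equation}\label{balance}
\kappa_0\eta^2=r/\alpha,\qquad \ln\frac{k_0}{np}=\frac{(2r+1)\ell-\ln n}{2r+\alpha}+O(1).
\end{equation}
So $\eta$, $1/\kappa_0$ and $\Psi_n$ are bounded by negative powers of $n$, and $\ln\{k_0/(np)\}$ exceeds a positive multiple of $\ln n$. It follows that $p^r=o(\eta)$ and, since $\nu=o(\ln n)$, that $\kappa_0/k_0\to0$.

\emph{Upper bound.} Apply \eqref{error} with $k=\lceil k_0\rceil$ and $\kappa=\kappa(k)\sim\kappa_0$. The positive weights have total $1+\nu$ and belong to indices $i\le\lceil\kappa\rceil$. By \eqref{beta}, their contribution to $\sum_iw_ih(W_i)$ has $L^2$ norm $O((1+\nu)(\kappa/n)^r)=o((1+\nu)\eta)$. Also $h(\ell)=o(\eta)$, and
\[
|h(W_{k+1})-h(\ln(n/k))|\le(\beta/r)\,|e^{-rW_{k+1}}-(k/n)^r|,
\]
which has $L^2$ norm $o(\eta)$. Together with \eqref{sums}, this gives
\[
\frac1\gamma\ln\frac{\hat Q^\nu_{k,n}(p)}{q_p}=\sum_ja_j(E_j-1)-\nu\,h(\ln(n/k))+o((1+\nu)\eta)
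\]
in $L^2$, uniformly over $\mathcal H$. By \eqref{sums} and \eqref{balance},
\[
V+B^2\le\{1+o(1)\}\Big\{\frac{2(1+\nu)^2}{\kappa_0}+\frac{\nu^2\eta^2}{r^2}\Big\}=\{1+o(1)\}\Psi_n .
\]

\emph{Lower bound.} From now on $k=k_0$ and $\kappa=\kappa_0$. We may assume $V+B^2\le2\Psi_n$, so that $B\to0$. By Lemma \ref{reduce} we may also take $T$ symmetric and equivariant. Define $h$ by
\[
h(\infty)=0,\qquad h'(s)=\min(\eta,\beta e^{-rs}).
\]
Then $\sup|h|=O(\eta\ln n)$. Fix $\gamma_1<\gamma_2$ in $I$. For large $n$, the functions $\ln U(e^s)=\gamma\{s+th(s)\}$, with $|t|\le1$ and $\gamma_1\le\gamma\le\gamma_2$, are increasing and define members of $\mathcal H$. Let $Z$ be $\gamma^{-1}$ times the value of $T$ at the vector with coordinates $\gamma\{W_i+th(W_i)\}$. Then
\[
b(\gamma,t):=\Ex Z-\ell-th(\ell)\quad\text{satisfies}\quad|b|\le B,\qquad\text{and}\qquad\Var Z\le V .
\]
Let $\bar\Ex$ denote expectation followed by uniform averaging over $t$ and $\ln\gamma$, and put
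\[
a_j:=\bar\Ex(E_jS_j)/j\le(1+\nu)/j,\qquad x_j:=\min\{1,(j/k)^r\}.
\]
Note that $a_n=1/n$. We claim that
\begin{align}
\sum_ja_j&=\ell+o(1),\label{c1}\\
\sum_j(a_j-1/j)\,x_j&\le B/\eta+o(1+\nu),\label{c2}\\
\Big(\sum_ja_j^2\Big)^{1/2}&\le\sqrt V+o((1+\nu)\eta).\label{c3}
\end{align}

To prove \eqref{c1}, differentiate $\Ex(\gamma Z)$ with respect to $\gamma$:
\[
\Ex\sum_iw_i\{W_i+th(W_i)\}=\ell+th(\ell)+b+\gamma\,\partial b/\partial\gamma .
\]
After averaging, the right side is $\ell+O(B)$. By \eqref{weights}, the left side is $\sum_ja_j+O((1+\nu)\eta\ln n)$. Both error terms tend to zero.

For the other two claims we use the inequality $|\min(1,xz)-\min(1,x)|\le\min(1,x)|z-1|$, valid for $x,z>0$. With \eqref{beta}, it gives
\begin{equation}\label{hprime}
\Ex\{h'(W_i)-\eta x_j\}^2=O(\eta^2x_j^2/j),\qquad i\in\{j,j+1\},\ i\le n .
\end{equation}
Since $\partial Z/\partial t=\sum_iw_ih(W_i)$ and $\{b(\gamma,1)-b(\gamma,-1)\}/2\le B$, we have
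\[
\bar\Ex\sum_iw_ih(W_i)\le B+h(\ell)=B+o(\eta).
\]
Summation by parts yields
\[
\sum_iw_ih(W_i)=h(W_1)+\sum_{j<n}(S_j-1)\{h(W_j)-h(W_{j+1})\}.
\]
Here $\Ex|h(W_1)|=O(n^{-r})=o(\eta)$ and $|S_j-1|\le1+\nu$. The term in braces is $E_j/j$ times a number between $h'(W_j)$ and $h'(W_{j+1})$. By \eqref{hprime} and the Cauchy--Schwarz inequality, it differs from $\eta x_jE_j/j$ by $O(\eta x_jj^{-3/2})$ in $L^1$. As $k\to\infty$, $\sum_jx_jj^{-3/2}\to0$ by dominated convergence. This proves \eqref{c2}.

Next, by \eqref{cov},
\[
\Cov(Z,E_j)=\frac1j\,\Ex\Big[E_j\sum_{i\le j}w_i\{1+th'(W_i)\}\Big].
\]
For $i\le j$ we have $0\le h'(W_i)\le h'(W_j)$. By \eqref{weights} and \eqref{hprime}, the average of this covariance over $t$ and $\ln\gamma$ is $a_j+O((1+\nu)\eta x_j/j)$. The vector of averaged covariances has Euclidean norm at most $\sqrt V$, and $\sum_jx_j^2/j^2\to0$. This proves \eqref{c3}.

It remains to combine the three claims. Since $\sum_jx_j/j=\ln(n/k)+1/r+o(1)$, \eqref{c1} and \eqref{c2} give
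\begin{equation}\label{below}
\sum_ja_j(1-x_j)\ge\ell-\ln\frac nk-\frac1r-\frac B\eta-o(1+\nu).
\end{equation}
Let $v_j:=\min(1,\kappa/j)$. Then $\sum_jv_j^2\le2\kappa$ and, because $\kappa\to\infty$ and $k/\kappa\to\infty$,
\[
\sum_j\frac{(1-x_j)(1-v_j)}j=\ln\frac k\kappa-1-\frac1r+o(1).
\]
Split each term on the left of \eqref{below} according to $1=v_j+(1-v_j)$. Bound the first part by the Cauchy--Schwarz inequality and \eqref{c3}, and the second by $a_j\le(1+\nu)/j$. As $\kappa\eta^2$ is bounded, we get
\begin{equation}\label{above}
\sum_ja_j(1-x_j)\le\sqrt{2\kappa V}+(1+\nu)\Big(\ln\frac k\kappa-1-\frac1r\Big)+o(1+\nu).
\end{equation}
When \eqref{below} and \eqref{above} are compared, the logarithms cancel by \eqref{calib}, leaving
\[
\sqrt{2\kappa V}+B/\eta\ge(1+\nu)\{2+\alpha/r-o(1)\}.
\]
By \eqref{balance}, the square of the left side is at most $(2\kappa+\eta^{-2})(V+B^2)=\kappa(2+\alpha/r)(V+B^2)$. This proves \eqref{front}. The remaining statements follow from \eqref{two} and \eqref{levels}.
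\end{proof}

The exponent \eqref{exponent} increases from $0$, at $\nu=\tau-1$, towards the classical value $-\rho/(1-2\rho)$, which it reaches for no finite $\nu$. At their optimal levels, the estimators \eqref{WH} and \eqref{PL} have squared error of order $(\ln n)^2n^{2\rho/(1-2\rho)}$ and negative weight of order $\ln n$. That order of negative weight cannot be reduced.

\begin{corollary}\label{logn}
Let $\ell/\ln n\to\tau\in[1,\infty)$ and $\hat Q_n\in\mathcal M_{\nu_n}$. If
\[
\sup_{F\in\mathcal H}R(\hat Q_n,F)=O\big((\ln n)^2n^{2\rho/(1-2\rho)}\big),
\]
then $\liminf_{n\to\infty}\nu_n/\ln n>0$.
\end{corollary}

\begin{proof}
Otherwise $\nu_n=o(\ln n)$ along a subsequence. Since $\mathcal M_\nu$ grows with $\nu$, we may replace $\nu_n$ by $\max(\nu_n,\tau)$, and \eqref{regime} holds. Put $y_n:=\ln n/(1+\nu_n)\to\infty$. By \eqref{levels}, for some $c>0$ and all large $n$,
\[
\frac{2r}{2r+1}\ln n-\ln\kappa_0=\frac{2r\{(2r+1)\ell-\ln n\}}{(1+\nu)(2r+1)(2r+\alpha)}+O(1)\ge cy_n .
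\]
The ratio of $\Psi_n$ to $(\ln n)^2n^{-2r/(2r+1)}$ is then at least $y_n^{-2}e^{cy_n}\to\infty$. This contradicts Theorem \ref{frontier}.
\end{proof}

\subsection{Unknown Second-Order Parameters}
The level $k_0$ depends on $(\rho,\beta)$. Substituting estimates would make the estimator jump as the data vary, which can destroy \eqref{mono}. However, maxima and minima of $\nu$-monotone functions are $\nu$-monotone. This permits the following version of the method of Lepskii (1990).

Let $\mathcal K$ be the set of powers of two $k<n$ with $1\le\kappa(k)\le k$. For $k\in\mathcal K$, let $I_k$ be the closed interval with centre $\ln\hat Q^\nu_{k,n}(p)$ and half-length $\varepsilon_k:=\ln n/\sqrt{\kappa(k)}$. Start from the centre of the interval with the largest $k$. Project this value successively onto the intervals $I_k$, in decreasing order of $k$, and call the result $\ln\tilde Q^\nu_n(p)$.

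\begin{theorem}\label{adapt}
Let $\ell/\ln n\to\tau\in[1,\infty)$ and let $\nu>\tau-1$ be fixed. Then $\tilde Q_n^\nu(p)\in\mathcal M_\nu$. For every $r>0$ and every $F$ with $\ln U(t)=\ln C+\gamma\ln t+O(t^{-r})$ as $t\to\infty$,
\[
\ln\{\tilde Q^\nu_n(p)/q_p\}=O_p\big(N^{-r/(2r+\alpha)}\ln n\big).
\]
This is the order of $\sqrt{\Psi_n}$, up to the factor $\ln n$.
\end{theorem}

\begin{proof}
Each projection takes the median of three $\nu$-monotone functions, so \eqref{mono} is preserved. Let $k_*$ be a power of two within a factor $2$ of $nN^{-1/(2r+\alpha)}$. By the first step of the proof of Theorem \ref{frontier}, $k_*\in\mathcal K$ for large $n$, $p=o(k_*/n)$, and both $(k_*/n)^r$ and $\kappa(k_*)^{-1/2}$ are of exact order $N^{-r/(2r+\alpha)}$.

Apply \eqref{error} to each $k\in\mathcal K$ with $k\le k_*$. The terms involving $h$ are bounded, simultaneously, by $(1+2\nu)\sup_{s\ge W_{k_*+1}}|h(s)|+|h(\ell)|$. This is $o_p(\varepsilon_{k_*})$, and $\varepsilon_{k_*}\le\varepsilon_k$. By \eqref{sums} and Chebyshev's inequality,
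\[
P\Big(\gamma\Big|\sum_ja_jE_j-\ell\Big|>\varepsilon_k/2\Big)=O\big((\ln n)^{-2}\big),
\]
uniformly in $k$. As $\mathcal K$ has $O(\ln n)$ elements, with probability tending to one $\ln q_p\in I_k$ for all $k\in\mathcal K$ with $k\le k_*$. On this event, the error after the projection onto $I_{k_*}$ is at most $2\varepsilon_{k_*}$. The later projections are onto intervals containing $\ln q_p$, and cannot increase it.
\end{proof}

\section{A Case Study}
Caeiro and Prata Gomes (2014) analyse the Secura Belgian Re claims, with $n=371$ and $p=0.001$. They select $k=55$ for the Weissman--Hill estimator and $k=76$ for the PLPWM estimator. The quantities below depend only on these numbers, and not on the claim amounts.

The Weissman--Hill estimator has $\nu\approx4.00$. A small relative increase in the 56th largest claim produces a relative decrease four times as large in the estimated quantile. The PLPWM estimator has $\nu\approx1.72$. The two estimates reported there differ by about $2\%$, but the second has less than half the negative weight of the first.

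Table \ref{tab} evaluates Theorem \ref{exact} for this sample size. The entries are exact minimax values for the strict Pareto model, rounded, and hence lower bounds for every model containing it. Monotonicity multiplies the best root mean squared error by about $3.6$, whereas $\nu=2$ costs less than $10\%$. For $\gamma=0.29$, close to the estimates for these data, the root mean squared error of $\ln\hat Q^*$ is $0.37$ for $\nu=0$, $0.14$ for $\nu=1$, and $0.10$ when the constraint is idle.

\begin{table}[h]
\centering
\begin{tabular}{l|cccccc}
$\nu$ & 0 & 0.5 & 1 & 2 & 4 & $\ge6$\\ \hline
$\kappa^*$ & 1.4 & 10.6 & 32.4 & 101.3 & 253.6 & --\\
$\sqrt{R^*_\nu(n,p)}$ & 1.281 & 0.655 & 0.488 & 0.392 & 0.360 & 0.359
\end{tabular}
\caption{Minimax root mean squared error of the log-quantile estimate, in units of $\gamma$, for $n=371$ and $p=0.001$.}
\label{tab}
\end{table}

\section{Some Overall Conclusions}
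\begin{itemize}
\item The negative weights of the Weissman--Hill and PLPWM estimators are inherent in extrapolation. Consistency at $p=n^{-\tau}$, $\tau>1$, requires a negative weight $\tau-1$, and the usual optimal rate requires one of order $\ln n$.

\item Monotone estimators profit very little from a tail model. In the Pareto model the minimax one is a geometric mean of top observations, which reduces to the sample maximum for small $p$. In the Generalized Pareto model the empirical quantile is asymptotically minimax among them at intermediate levels.

\item For a prescribed negative weight, a contrast between one log-moment and one log o.s. is exactly minimax in the Pareto model whenever the constraint is active. Under a second-order bound, such a contrast is asymptotically optimal for $V+B^2$.

\item Over $\mathcal H$, the constant of the maximal mean squared error itself has been determined only within a factor $2$. Its exact value, the regime where $\nu$ is of order $\ln n$, and the case of dependent observations remain open.
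\end{itemize}

\begin{thebibliography}{99}
\bibitem{adeh} Artzner, P., Delbaen, F., Eber, J.-M., Heath, D.: Coherent measures of risk. Math. Finance \textbf{9}, 203--228 (1999)
\bibitem{cpg} Caeiro, F., Prata Gomes, D.: A log probability weighted moment estimator of extreme quantiles. arXiv:1401.3383 (2014)
\bibitem{ck} Carpentier, A., Kim, A.K.H.: Adaptive and minimax optimal estimation of the tail coefficient. Statist. Sinica \textbf{25}, 1133--1144 (2015)
\bibitem{ct} Crandall, M.G., Tartar, L.: Some relations between nonexpansive and order preserving mappings. Proc. Amer. Math. Soc. \textbf{78}, 385--390 (1980)
\bibitem{drees} Drees, H.: Minimax risk bounds in extreme value theory. Ann. Statist. \textbf{29}, 266--294 (2001)
\bibitem{dhp} de Haan, L., Peng, L.: Comparison of tail index estimators. Stat. Neerl. \textbf{52}, 60--70 (1998)
\bibitem{hw} Hall, P., Welsh, A.H.: Best attainable rates of convergence for estimates of parameters of regular variation. Ann. Statist. \textbf{12}, 1079--1084 (1984)
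\bibitem{hcg} Henriques-Rodrigues, L., Caeiro, F., Gomes, M.I.: Nonlinear reduced-bias extreme value index estimators: a comparative study. arXiv:2610.34308 (2026)
\bibitem{hill} Hill, B.M.: A simple general approach to inference about the tail of a distribution. Ann. Statist. \textbf{3}, 1163--1174 (1975)
\bibitem{hl} Hodges, J.L., Lehmann, E.L.: Some applications of the Cram\'er--Rao inequality. Proc. Second Berkeley Symp. Math. Statist. Probab., 13--22 (1951). [Source of the device, used in Theorems \ref{exact} and \ref{frontier}, of controlling the derivative of a bounded bias.]
\bibitem{kiefer} Kiefer, J.: Invariance, minimax sequential estimation, and continuous time processes. Ann. Math. Statist. \textbf{28}, 573--601 (1957)
\bibitem{klemes} Kleme\v{s}, V.: Tall tales about tails of hydrological distributions, I and II. J. Hydrol. Eng. \textbf{5}, 227--239 (2000)
\bibitem{kor} Korovkin, P.P.: Linear Operators and Approximation Theory. Hindustan Publishing, Delhi (1960)
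\bibitem{kph} Kou, S., Peng, X., Heyde, C.C.: External risk measures and Basel accords. Math. Oper. Res. \textbf{38}, 393--417 (2013)
\bibitem{lep} Lepskii, O.V.: On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl. \textbf{35}, 454--466 (1990)
\bibitem{lw} Li, H., Wang, R.: PELVE: probability equivalent level of VaR and ES. J. Econometrics \textbf{234}, 353--370 (2023)
\bibitem{low} Low, M.G.: Bias-variance tradeoffs in functional estimation problems. Ann. Statist. \textbf{23}, 824--835 (1995)
\bibitem{novak} Novak, S.Y.: Lower bounds to the accuracy of inference on heavy tails. Bernoulli \textbf{20}, 979--989 (2014)
\bibitem{renyi} R\'enyi, A.: On the theory of order statistics. Acta Math. Acad. Sci. Hungar. \textbf{4}, 191--231 (1953)
\bibitem{rs} Rukhin, A.L., Strawderman, W.E.: Estimating a quantile of an exponential distribution. J. Amer. Statist. Assoc. \textbf{77}, 159--162 (1982)
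\bibitem{weiss} Weissman, I.: Estimation of parameters and large quantiles based on the $k$ largest observations. J. Amer. Statist. Assoc. \textbf{73}, 812--815 (1978)
\bibitem{zhou} Zhou, Z.: Honest confidence sets for the tail index under second-order bias of unknown exponent. arXiv:2612.08077 (2026)
\end{thebibliography}
\end{document}
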